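# Koopman Kernel Regression from Initial Conditions: Minimax Forecasting Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear time-invariant (LTI) predictors forecast a nonlinear system by lifting its initial condition once and then propagating it linearly. Koopman Kernel Regression (KKR) learns such predictors from $N$ trajectories of $H$ steps, and Bevanda et al. bounded its generalization gap by $\mathcal O(H/\sqrt N)$. Their bound concerns a model that receives the whole state trajectory, including its future. We sharpen it to $\mathcal O(\log(NH)/N)$ for standard choices of eigenvalues, and then determine what is achievable from the initial condition alone. For vector fields of smoothness $s\ge1$ on $\mathbb R^d$, the minimax forecast risk has order $N^{-\min\{1,\,2s/(d-1)\}}$, up to a logarithm when $2s=d-1$. KKR evaluated along a learned flow attains this rate for every distribution of initial conditions and every $H$, including snapshot pairs. The original forecasting step cannot do better than $N^{-2s/d}$. Non-recurrence is replaced by a generic condition that permits equilibria, cycles and chaos. The main ingredient is an entropy bound: flows on $\mathbb R^d$ are only as complex as functions of $d-1$ variables.

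## 1 Introduction

Optimization-based decision making benefits from forecasts with a simple dependence on time. Koopman operator theory suggests *LTI predictors*

$$z_0=\phi(x_0),\qquad z_{m+1}=\operatorname{diag}(\mu_1,\dots,\mu_D)\,z_m,\qquad \hat y_m=\mathbf 1^\top z_m, \tag{1}$$

in which all nonlinearity is confined to the lift $\phi$.

Bevanda, Beier, Lederer, Sosnowski, Hüllermeier and Hirche [1] learn (1) in two stages. The first regresses output trajectories on state trajectories in a reproducing kernel Hilbert space (RKHS) whose elements have LTI dynamics. The second interpolates the fitted eigenfunctions over the training initial conditions. Their generalization theorem is proved for the first stage. The two stages agree on the training data, but at a new initial condition the first stage needs the future states as input.

We give a generalization theorem that covers the forecast itself and has the optimal rate. We keep the first stage and replace the second: the Koopman kernel is evaluated along the flow of any admissible vector field that reproduces the data. For a Lipschitz system in dimension $d\ge4$, the forecast risk is then of order $N^{-2/(d-1)}$. No method has a better rate, and the second stage of [1] is limited to $N^{-2/d}$.

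A gain of one dimension is plausible for densely sampled trajectories, because curves fill space faster than points. We show that it persists with only two snapshots per trajectory. It comes from the group property of the flow.

Section 2 states the problem and discusses earlier work. Section 3 describes the predictor, Section 4 gives the guarantees, and Section 5 illustrates them. All proofs are in the supplementary material.

**Notation.** We write $|\cdot|$ for Euclidean norms and $\mathbb X^a=\{x:\operatorname{dist}(x,\mathbb X)\le a\}$. The flows of vector fields $f,g,\hat f$ are $F^t,G^t,\hat F^t$. For $s\ge1$ let $\underline s=\lceil s\rceil-1$. For a function $u$ on $\mathbb R^d$, the norm $\|u\|_{(s)}$ is the maximum of its Lipschitz constant, the suprema of its partial derivatives of orders $0,\dots,\underline s$, and the $(s-\underline s)$-Hölder constants of those of order $\underline s$. Thus $s=1$ means bounded and Lipschitz.

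## 2 Problem Statement and Related Work

### 2.1 Problem Statement

Let $\mathbb X_0\subseteq\mathbb X\subset\mathbb R^d$ be compact, and consider

$$\dot x=f(x),\qquad y=q(x),\qquad q\in C(\mathbb X).$$

Fix $T>0$ and $H\ge1$, and put $t_m=mT/H$ and $L=H+1$. An initial condition $x_0$ generates

$$\mathbf x(x_0)=(F^{t_m}x_0)_{m=0}^H,\qquad \mathbf y(x_0)=(q(F^{t_m}x_0))_{m=0}^H .$$

The data $(\mathbf x^{(i)},\mathbf y^{(i)})_{i=1}^N$ come from i.i.d. initial conditions $x_0^{(i)}$ with an arbitrary unknown law $P$ on $\mathbb X_0$.

**Assumption 1 (System class).** For given $s\ge1$, $\ell,\rho>0$ and $A\ge1$, the field $f:\mathbb R^d\to\mathbb R^d$ belongs to the class $\mathcal F$ defined by

$$\|f\|_{(s)}\le\ell,\qquad F^t(\mathbb X_0)\subseteq\mathbb X\ \text{ for } 0\le t\le T,\qquad \int_{\mathbb X^\rho}\frac{dx}{|f(x)|}\le A. \tag{2}$$

A Lipschitz system on a compact non-recurrent domain, which is the setting of [1], satisfies (2) with $s=1$ and suitable constants. For $d\ge2$ the integral is also finite for generic fields, recurrent or not (Appendix A).

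A predictor $\hat{\mathbf y}:\mathbb X_0\to\mathbb C^L$ has a *forecast risk*, and a model $\hat M:\mathbb X^L\to\mathbb C^L$ has a *trajectory risk*:

$$\mathcal R(\hat{\mathbf y})=\int|\mathbf y(x_0)-\hat{\mathbf y}(x_0)|^2\,dP,\qquad \mathcal R^{\rm tr}(\hat M)=\int|\mathbf y(x_0)-\hat M(\mathbf x(x_0))|^2\,dP.$$

Their empirical versions are denoted $\hat{\mathcal R}_N$. Theorem 3 of [1] states that, with probability $1-\delta$,

$$|\mathcal R^{\rm tr}(\hat M)-\hat{\mathcal R}_N(\hat M)|\le4RB\sqrt{\frac{\kappa H^2}{N}}+\sqrt{\frac{8\log(2/\delta)}N}, \tag{3}$$

where $R$, $B$ and $\kappa$ bound the loss, the RKHS norm of the target and the base kernel. Our goal is to improve (3) and to find its optimal counterpart for $\mathcal R$.

### 2.2 Related Work

**Koopman learning in RKHS.** The closest work is [1], from which we take the kernel, the first stage and the norm assumption. Koopman-equivariant Gaussian processes [2] avoid the second stage by conditioning on a past trajectory, and come with information-gain bounds under spectral decay assumptions. Operator regression has statistical guarantees for one-step prediction [3, 4]. Kernel EDMD has uniform error bounds in terms of the fill distance in the $d$-dimensional state space [5]. See [6] for a recent survey.

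**Fast rates for kernel regression.** Rates of order $1/N$ for realizable problems are known through stability [7] and through concentration of covariance operators [8]. Our bound on $\mathcal R^{\rm tr}$ applies these arguments to the Koopman kernel, and we claim no new technique for that part. They do not control the passage to initial conditions. Treating that passage as noiseless regression of an $s$-smooth function leads to the familiar exponent $2s/d$ [9].

**Flows and invariances.** Korda and Mezić [10] build eigenfunctions from their values on a non-recurrent surface, which suggests the dimension $d-1$. Tahmasebi and Jegelka [11] prove a dimension reduction for invariance under a known compact group. Here the action is unknown, and the target need not be invariant. Schötz [12] and Schötz and Siebel [13] study estimation of the vector field from noisy trajectories. Their model with long trajectories uses the fact that a curve of length about $h^{1-d}$ can be $h$-dense.

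To our knowledge, the entropy bound for flows and the resulting forecasting rate at an arbitrary sampling interval are new. The proofs use several classical devices: polynomial sampling inequalities [14], an allocation of accuracy across scales as in sparse grids [15], the Occam bound [16], and a dimension count for linear methods as in [17].

## 3 Koopman Kernel Regression along a Learned Flow

### 3.1 Regression on Trajectories

Let $k$ be a continuous real base kernel on $\mathbb X$ with $k(x,x)\le\kappa$ and complexified RKHS $\mathcal H_k$. For eigenvalues $0<|\mu_j|\le1$, $j=1,\dots,D$, set

$$v_j=(\mu_j^m)_{m=0}^H,\qquad c_{jm}=\mu_j^{-m}\Big(L\sum_{n=0}^H|\mu_j|^{-2n}\Big)^{-1/2}.$$

The Koopman kernel is

$$K(\mathbf x,\mathbf x')=\frac1D\sum_{j=1}^Dv_jv_j^*\sum_{m,n=0}^Hc_{jm}\,k(x_m,x'_n)\,\overline{c_{jn}} .$$

On the unit circle $c_{jm}=\mu_j^{-m}/L$, as in [1, Corollary 1]. Inside the disk we normalize the weights, following [1, Appendix C]. We average over the eigenvalues, as the proof of (3) does.

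The RKHS $\mathcal H$ of $K$ consists of the functions

$$M(\mathbf x)=\frac1D\sum_jv_j\sum_mc_{jm}u_j(x_m),\qquad u_j\in\mathcal H_k. \tag{4}$$

The squared norm $\|M\|_{\mathcal H}^2$ is the minimum of $D^{-1}\sum_j\|u_j\|_{\mathcal H_k}^2$ over such representations. For $\gamma>0$, the first stage of KKR is

$$\hat M=\operatorname*{arg\,min}_{M'\in\mathcal H}\ \sum_{i=1}^N|\mathbf y^{(i)}-M'(\mathbf x^{(i)})|^2+\gamma\|M'\|_{\mathcal H}^2. \tag{5}$$

**Assumption 2 (Bounded RKHS norm, as in [1]).** Some $M\in\mathcal H$ with $\|M\|_{\mathcal H}\le B$ satisfies $\mathbf y(x_0)=M(\mathbf x(x_0))$ for $P$-almost every $x_0$.

### 3.2 Returning to Initial Conditions

Call $\hat f\in\mathcal F$ *consistent* if $\hat F^{t_m}x_0^{(i)}=x_m^{(i)}$ for all $i$ and $m$. Such a field exists, since $f$ is one. Choose one measurably, represent $\hat M$ as in (4) by functions $\hat u_j$, and define

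$$\hat\phi_j(x_0)=\frac1D\sum_{m=0}^Hc_{jm}\,\hat u_j(\hat F^{t_m}x_0),\qquad \hat{\mathbf y}(x_0)=\sum_{j=1}^Dv_j\hat\phi_j(x_0). \tag{6}$$

This is an LTI predictor (1) with the same rank and eigenvalues as in KKR. It equals $\hat M$ evaluated on the trajectory of $\hat f$, so it agrees with $\hat M$ on the training data. Its analysis uses one condition that does not appear in [1].

**Assumption 3 (Lipschitz features).** $\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H_k}\le\beta|x-x'|$ on $\mathbb X$.

The Gaussian kernel used in the experiments of [1] satisfies this, with $\beta$ the inverse length scale.

### 3.3 Selecting Eigenvalues

Apart from $B$, the eigenvalues enter our bounds only through

$$\nu=\|V\|,\qquad V=\frac1D\sum_{j=1}^Dv_jv_j^* .$$

**Proposition 1.** Every $M\in\mathcal H$ satisfies $|M(\mathbf x)|^2\le\nu\kappa\|M\|_{\mathcal H}^2$. Under Assumption 3,

$$|M(\mathbf x)-M(\mathbf x')|^2\le\nu\beta^2\|M\|_{\mathcal H}^2\max_m|x_m-x'_m|^2. \tag{7}$$

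Moreover, $\nu\le L$ always, and the following hold.

1. For the $D$-th roots of unity, $\nu=\lceil L/D\rceil$.
2. For i.i.d. uniform eigenvalues in the unit disk and $\alpha\in(0,1)$, we have $\nu\le1+2/\alpha$ with probability at least $1-\alpha$, whatever $D$ and $H$ are.
3. For the $D$-th roots of unity with $D\ge L$, every $q\in\mathcal H_k$ satisfies Assumption 2 with $B=L\|q\|_{\mathcal H_k}$, whatever the dynamics are.

Item 2 covers the default sampling scheme of [1]. Item 3 explains why a small trajectory risk does not imply a good forecast: the model can read the outputs off the future states. As in (3), the constant $B$ may depend on $H$ and $D$.

### 3.4 Algorithm

**Algorithm 1 (KKR along a learned flow).**

1. Solve the ridge problem (5).
2. Find a consistent field $\hat f\in\mathcal F$.
3. Given $x_0$, compute the lift (6) and propagate it by (1).

Step 2 is a nonconvex fitting problem, and Step 3 integrates the learned field once. Our results concern the number of trajectories required. We make no claim about running time.

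## 4 Learning Guarantees

Unless stated otherwise, $C$ depends only on $d,s,\ell,\rho$ and $\mathbb X$, and on the exponent $p$ where one appears. In particular, it does not depend on $N,H,D,T,A$ or $P$.

### 4.1 Consistency of the Learned Flow

An $s$-smooth ball of functions in $d$ variables has metric entropy of order $\varepsilon^{-d/s}$ [18]. Flows form a much smaller set. Define

$$\Delta(f,g)=\sup\{|F^tx-G^tx|:x\in\mathbb X_0,\ 0\le t\le T\}.$$

**Theorem 1 (Entropy of flows).** Let $p>1$ and $p\ge(d-1)/s$. For every $\varepsilon\in(0,1]$, the class $\mathcal F$ contains a $\Delta$-net $\mathcal N$ of radius $e^{\ell T}\varepsilon$ with

$$\log|\mathcal N|\le CA\,\varepsilon^{-p}.$$

For $s<d-1$ the exponent is therefore $(d-1)/s$.

The proof encodes a flow over increasingly long time windows. Once the flow is known for times up to $r$, a bounded number of additional bits describes one trajectory over a much longer window. The group property then describes the flow from every point on an initial segment of that trajectory. About $Ar^{-1}h^{1-d}$ such segments suffice to come within distance $h$ of every state.

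For $g\in\mathcal F$, put $\operatorname{err}_g(x)=\max_m|G^{t_m}x-F^{t_m}x|$. Define the rate function

$$\psi(n)=\begin{cases}n^{-2s/(d-1)},&2s<d-1,\\ n^{-1}\log(e+n),&2s=d-1,\\ n^{-1},&2s>d-1.\end{cases}$$

**Theorem 2 (Consistent flows generalize).** Let Assumption 1 hold, let $p$ be as in Theorem 1, and let $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all consistent $\hat f$:

$$P\big(\operatorname{err}_{\hat f}>e^{\ell T}\varepsilon\big)\le\frac{CA\varepsilon^{-p}+\log(1/\delta)}N\qquad\text{for all }\varepsilon\in(0,1], \tag{8}$$

$$\int\operatorname{err}_{\hat f}^2\,dP\le Ce^{2\ell T}\Big(\psi(N/A)+\frac{\log(1/\delta)}N\Big). \tag{9}$$

The sampling interval need not be small, and $f$ need not be identifiable from the snapshots.

### 4.2 Generalization Gap

We can now state the main result.

**Theorem 3 (Generalization gap of KKR forecasts).** Let Assumption 2 hold, let $\gamma>0$ and $\delta\in(0,1)$, and put

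$$\mathcal E=\frac{B^2}{N}\Big(2\gamma+72\,\nu\kappa\log\frac{8NL}{\delta}\Big).$$

**(i)** With probability at least $1-\delta$,

$$|\mathcal R^{\rm tr}(\hat M)-\hat{\mathcal R}_N(\hat M)|\le\mathcal E .$$

**(ii)** If Assumptions 1 and 3 also hold, then with probability at least $1-\delta$ the LTI predictor (6) satisfies

$$|\mathcal R(\hat{\mathbf y})-\hat{\mathcal R}_N(\hat{\mathbf y})|\le2\mathcal E+C\nu\beta^2B^2e^{2\ell T}\Big(\psi(N/A)+\frac{\log(2/\delta)}N\Big). \tag{10}$$

Both bounds also hold for the risks themselves. In case (ii), the choice $\gamma=\nu\kappa$ gives

$$\mathbb E\,\mathcal R(\hat{\mathbf y})\le C\nu B^2\Big(\frac\kappa N+\beta^2e^{2\ell T}\psi(N/A)\Big). \tag{11}$$

Part (i) bounds the same quantity as (3). For fixed $\gamma$ and bounded $\nu$, it replaces $H/\sqrt N$ by $\log(NH)/N$. Part (ii) gives up access to the future states. It keeps the same rate in $N$ when $s\ge(d-1)/2$, and it is still faster than $N^{-1/2}$ when $s>(d-1)/4$.

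### 4.3 Lower Bounds

For the lower bounds take $d\ge2$, $\mathbb X_0=[0,1]^d$, $\mathbb X=[-4,4]^d$ and $\rho=1$. Use the universal kernel

$$k(x,x')=e^{-|x-x'|^2/2}+x^\top x',$$

which has $\beta=\sqrt2$, and the $D$-th roots of unity with $D\le L$. For a given learning method, possibly randomized, let $\mathfrak R$ be the supremum of its expected forecast risk over all $(f,q,P)$ satisfying Assumptions 1 and 2.

**Theorem 4 (Lower bounds).** There are positive constants $c,C,\ell_0,A_0$, depending only on $d$ and $s$, such that the following hold for $\ell\ge\ell_0$, $A\ge A_0$ and all $N,H,B$.

**(i)** If $T=1$ and $A\le A_0N^{1/d}$, every method satisfies

$$\mathfrak R\ge c\,\nu B^2\max\big\{N^{-1},\,(A/N)^{2s/(d-1)}\big\}.$$

**(ii)** If $d\ge3$ and $T\ge C\log(2N)$, every method satisfies $\mathfrak R\ge\nu B^2/16$.

**(iii)** Let $d\ge3$ and $T=1$. If all coordinates of the forecast lie in $\operatorname{span}\{k(\cdot,x_0^{(i)}):i\le N\}$, then

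$$\mathfrak R\ge c\,\nu B^2N^{-2s/d}.$$

In all the instances used, $P$ has finite support and its trajectories form a non-recurrent domain.

Combine (11) with part (i). For $T=1$, fixed $\ell$ and $A$, and $2s\ne d-1$, the minimax forecast risk is

$$\Theta\big(\nu B^2\,N^{-\min\{1,\,2s/(d-1)\}}\big),$$

uniformly in $H$ and $D\le L$.

When $2s<d-1$, the dependence on $A$ is also sharp throughout the range in part (i). At the end of that range the lower bound has order $N^{-2s/d}$, so some control of slow regions is necessary for the gain of one dimension. Part (ii) shows that exponential dependence on the physical duration $T$ is unavoidable.

Part (iii) applies to Algorithm 1 of [1] with the base kernel $k$, for every $\gamma$. That algorithm is therefore polynomially suboptimal when $2s<d$. Its empirical risk is at most $\gamma B^2/N$. Hence, for fixed $\gamma$ and Lipschitz systems with $d\ge5$, its forecast gap is not uniformly $\mathcal O(N^{-1/2})$. For $d\ge6$, no method has forecast risk of that order.

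## 5 Examples

The table shows the worst-case expected forecast risk for Lipschitz systems, with all parameters other than $N$ fixed.

| Dimension | Algorithm 1 of [1], at least | Predictor (6), at most | Any method, at least |
|---|---|---|---|
| $2$ | $N^{-1}$ | $N^{-1}$ | $N^{-1}$ |
| $3$ | $N^{-2/3}$ | $N^{-1}\log N$ | $N^{-1}$ |
| $4$ | $N^{-1/2}$ | $N^{-2/3}$ | $N^{-2/3}$ |
| $d\ge5$ | $N^{-2/d}$ | $N^{-2/(d-1)}$ | $N^{-2/(d-1)}$ |

**Van der Pol oscillator.** The field is smooth and its only equilibrium is nondegenerate. After a cutoff outside $\mathbb X^\rho$, Assumption 1 holds on a domain containing both the equilibrium and the limit cycle. Under Assumptions 2 and 3, the expected forecast risk is $\mathcal O(1/N)$ for every fixed $T$, even if $T$ spans many periods.

**Lorenz system.** At the classical parameters, the three equilibria are nondegenerate. The same conclusion holds, including for singular laws $P$ supported on the attractor.

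## 6 Conclusion

We sharpened the generalization bound of KKR and extended it to forecasts from initial conditions, without requiring non-recurrence. The optimal rate is governed by $d-1$ rather than $d$, however few snapshots each trajectory contains. Attaining it requires a different second stage from the original one.

A logarithm separates our bounds when $2s=d-1$, and we have not matched the constant in the exponential dependence on $T$. It also remains open whether a polynomial-time method attains the optimal rate from snapshot pairs.

# Supplementary Material

Appendix A discusses Assumption 1 and collects standard facts. Appendix B contains the proofs.

## A Non-recurrence and Flows

**The integral condition.** A compact non-recurrent domain $\mathbb X$ contains no equilibrium. A Lipschitz field on it extends to a bounded Lipschitz field on $\mathbb R^d$. By continuity, the extension is bounded away from zero on some $\mathbb X^\rho$, so the integral in (2) is finite.

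For $d\ge2$, the function $1/|x|$ is locally integrable. Nondegenerate equilibria of a continuously differentiable field therefore contribute finitely. Also, for every continuous $f$,

$$\int_{|b|\le1}\int_{\mathbb X^\rho}\frac{dx\,db}{|f(x)+b|}<\infty$$

by Fubini's theorem. Thus the integral in (2) is finite for almost every small constant perturbation of $f$.

**Flow estimates.** If $\|f\|_{(s)}\le\ell$, then $|F^tx-x|\le\ell|t|$, and $F^t$ is $e^{\ell|t|}$-Lipschitz. Moreover,

$$\|F^t-\mathrm{id}\|_{(s)}\le C(d,s,\ell)\,|t|\qquad\text{for }|t|\le1/\ell. \tag{12}$$

To see this, write $F^t-\mathrm{id}=\int_0^tf\circ F^\tau d\tau$. For $s=1$, the integrand is bounded and $e\ell$-Lipschitz. For $s>1$, the variational equations and Grönwall's inequality bound the derivatives of $F^\tau$ of orders $1,\dots,\underline s$ and the Hölder constants of the highest ones. The chain rule then bounds $\|f\circ F^\tau\|_{(s)}$.

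**Lemma 1 (Sampling inequality).** There are $c_0\in(0,1)$ and $C$, depending only on $d$ and $s$, with the following property. If every point of the closed ball $\bar B(x,h)$ is within $c_0h$ of a compact set $Z$, then every $u:\mathbb R^d\to\mathbb R^d$ satisfies

$$|u(x)|\le2\sup_Z|u|+Ch^s\|u\|_{(s)} .$$

*Proof.* Let $\pi$ be the Taylor polynomial of $u$ at $x$ of degree $\underline s$. Then $|u-\pi|\le Ch^s\|u\|_{(s)}$ on $\bar B(x,2h)$.

Put $b=\max_{\bar B(x,h)}|\pi|$. By scaling and equivalence of norms on polynomials, $\pi$ is $(C'b/h)$-Lipschitz on $\bar B(x,2h)$ for some $C'=C'(d,s)\ge1$. Take $c_0=1/(2C')$. At a point $z\in Z$ within $c_0h$ of a maximizer of $|\pi|$, we have $|\pi(z)|\ge b/2$. Hence $|u(x)|\le b\le2|\pi(z)|$, and the Taylor bound completes the proof. ∎

**Matrix Bernstein inequality** [19, Theorem 7.7.1]. Let $X_i$ be independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le U$ and $\sum_i\mathbb EX_i^2\preceq\mathcal V$. Put $v=\|\mathcal V\|$. For $t\ge\sqrt v+U/3$,

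$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}\mathcal V}{v}\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big). \tag{13}$$

## B Proofs of Theoretical Results

### Proof of Proposition 1

For $b\in\mathbb C^D$, the definition of $\nu$ gives

$$\Big|\frac1D\sum_jv_jb_j\Big|^2\le\frac\nu D\sum_j|b_j|^2 .$$

Also $\sum_m|c_{jm}|^2=1/L$, so $\sum_m|c_{jm}|\le1$. Apply these facts to (4), together with $|u_j(x)|\le\sqrt\kappa\|u_j\|$ and $|u_j(x)-u_j(x')|\le\beta\|u_j\||x-x'|$. This proves both inequalities. Further, $\nu\le\operatorname{tr}V\le L$.

*Item 1.* The entry $V_{mn}$ is $1$ if $D$ divides $m-n$ and $0$ otherwise. After reordering, $V$ consists of all-ones blocks, the largest of size $\lceil L/D\rceil$.

*Item 2.* The variables $\omega_j=1-|\mu_j|^2$ are uniform on $[0,1]$. We have $|v_j|^2\le1/\omega_j$ and $\mathbb Ev_jv_j^*=\operatorname{diag}(1/(m+1))\preceq I$. Let $V'$ retain only the summands of $V$ with $\omega_j\ge\alpha/(2D)$. Then $\Pr(V\ne V')\le\alpha/2$, $\|\mathbb EV'\|\le1$, and

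$$\mathbb E\|V'-\mathbb EV'\|_F^2\le\frac1D\int_{\alpha/(2D)}^1\omega^{-2}d\omega\le\frac2\alpha .$$

Chebyshev's inequality gives $\Pr(\|V'-\mathbb EV'\|_F>2/\alpha)\le\alpha/2$.

*Item 3.* Take $u_j=Lq$ in (4). Coordinate $n$ of $M(\mathbf x)$ is $\sum_mD^{-1}\sum_j\mu_j^{n-m}q(x_m)=q(x_n)$. ∎

### Proof of Theorem 1

In this proof, $f$ denotes an arbitrary member of $\mathcal F$. We first count the trajectory segments needed to come close to every state.

**Lemma 2 (Covering by segments).** Let $f\in\mathcal F$, $r,h>0$ and $a\ge0$, with $\ell r\le1/4$ and $a+h+\ell r\le\rho$. There is a set $S\subseteq\mathbb X^a$ with

$$|S|\le C(d)\,A\,r^{-1}h^{1-d}$$

such that every point of $\mathbb X^a$ is within $h$ of $\{F^\tau z:z\in S,\ |\tau|\le r\}$.

*Proof.* Choose $z_1,z_2,\dots\in\mathbb X^a$ greedily, each at distance greater than $h$ from the segments $\{F^\tau z_i:|\tau|\le r\}$ of the earlier points. It suffices to bound the number of steps. Consider the open tubes

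$$\mathcal T_i=\bigcup_{0\le\tau\le r}F^\tau\big(B(z_i,h/4)\big)\subseteq\mathbb X^\rho .$$

The maps $F^\tau$ with $|\tau|\le r$ are 2-Lipschitz. If $\mathcal T_i$ met $\mathcal T_j$ for some $i<j$, there would be $|\tau|\le r$ with $|z_j-F^\tau z_i|<h/4+h/2$. This contradicts the construction, so the tubes are disjoint. By (2), it is enough to show

$$\int_{\mathcal T_i}\frac{dx}{|f(x)|}\ge c(d)\,rh^{d-1}. \tag{14}$$

Put $w=|f(z_i)|$. If $w\le h/r$, then $|f|\le2h/r$ on $B(z_i,h/4)$. Integrating over this ball gives (14).

Suppose $w>h/r$. For $0\le\tau\le r$, Grönwall's inequality gives

$$|f(F^\tau z_i)-f(z_i)|\le(e^{\ell\tau}-1)w\le w/2 .$$

The trajectory therefore advances at least $wr/2$ in the direction of $f(z_i)$. Since $F^{-\tau}$ is 2-Lipschitz, $\mathcal T_i$ contains all the balls $B(F^\tau z_i,h/8)$. Slicing orthogonally to $f(z_i)$ shows that their union has volume at least $c(d)\,wrh^{d-1}$. On this union $|f|\le3w/2+\ell h/8\le2w$, which gives (14). ∎

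Define the pseudometrics

$$\Delta_{r,a}(f,g)=\sup\{|F^tx-G^tx|:x\in\mathbb X^a,\ |t|\le r\}.$$

Composing a flow with itself $Q$ times can multiply an error by $Q$. The next lemma shows that a small amount of extra information keeps this factor independent of $Q$.

**Lemma 3 (Extending the time window).** There is $C_1=C_1(d,s,\ell)>1$ with the following property. Let $Q\ge2$ be an integer, and let $r,h>0$ and $a'\ge0$ satisfy

$$\ell Qr\le\tfrac14,\qquad a:=a'+2h+2\ell Qr\le\rho .$$

Put $\eta=Qrh^s$. Every $\mathcal G\subseteq\mathcal F$ of $\Delta_{r,a}$-diameter at most $\eta$ can be partitioned into at most

$$\exp\big(C(d,Q)\,A\,r^{-1}h^{1-d}\big)$$

sets of $\Delta_{Qr,a'}$-diameter at most $C_1\eta$.

*Proof.* Fix $f\in\mathcal G$. Apply Lemma 2 to $f$ on $\mathbb X^{a'+h}$ with radius $c_0h$. This gives a set $S$, and we put $Z=\{F^\tau z:z\in S,\ |\tau|\le r\}$. For $|t|\le2Qr$, the time-$t$ map of every field in $\mathcal F$ is 2-Lipschitz and sends $S$ into $\mathbb X^a$.

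*The partition.* For $g\in\mathcal G$, $z\in S$ and $1\le j\le Q$,

$$G^{jr}z-F^{jr}z=\sum_{i=0}^{j-1}\Big[G^{(j-i-1)r}\big(G^rF^{ir}z\big)-G^{(j-i-1)r}\big(F^rF^{ir}z\big)\Big].$$

Each summand has norm at most $2\eta$. The same argument applies in negative time. Thus $G^{jr}z$ lies in $\bar B(F^{jr}z,2Q\eta)$ for all $|j|\le Q$.

Partition each of these balls into at most $(C(d)Q)^d$ pieces of diameter at most $\eta$. Classify $g$ by the pieces that contain $G^{jr}z$, for all $z\in S$ and $|j|\le Q$. There are at most $(C(d)Q)^{d(2Q+1)|S|}$ classes, which is the required number.

*The diameter.* Let $g$ and $\tilde g$ be in the same class, and let $z\in S$. Write any $|t|\le(Q+1)r$ as $t=jr+t'$ with $|j|\le Q$ and $|t'|\le r$. Then

$$|G^tz-\tilde G^tz|\le|G^{t'}G^{jr}z-G^{t'}\tilde G^{jr}z|+|G^{t'}\tilde G^{jr}z-\tilde G^{t'}\tilde G^{jr}z|\le3\eta. \tag{15}$$

Now let $y=F^\tau z\in Z$ and $|t|\le Qr$. Both $G^\tau z$ and $\tilde G^\tau z$ are within $\eta$ of $y$. The group property and (15) give

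$$|G^ty-\tilde G^ty|\le2\eta+|G^{t+\tau}z-\tilde G^{t+\tau}z|+2\eta\le7\eta .$$

By (12), $\|G^t-\tilde G^t\|_{(s)}\le C(d,s,\ell)\,Qr$. For $x\in\mathbb X^{a'}$, the ball $\bar B(x,h)$ lies in $\mathbb X^{a'+h}$, so Lemma 1 applies. It yields

$$|G^tx-\tilde G^tx|\le14\eta+C(d,s,\ell)\,Qrh^s=C_1\eta .\qquad∎$$

We now iterate Lemma 3.

*Choice of scales.* Since $p>1$ and $C_1$ does not depend on $Q$, we can fix an integer $Q$ with

$$Q\ge2^sC_1,\qquad C_1^pQ^{1-p}\le\tfrac12 .$$

Put $h_*=\min\{1,\rho\}/8$, $r_0=h_*/\ell$ and $\eta_0=(1-e^{-h_*})\varepsilon$. For $i\ge1$ define

$$r_i=Q^{-i}r_0,\qquad\eta_i=C_1^{-i}\eta_0,\qquad h_i=(\eta_i/r_{i-1})^{1/s}.$$

Then $h_{i+1}\ge2h_i$. Let $n\ge0$ be the number of indices $i\ge1$ with $h_i\le h_*$. Set $a_0=0$ and $a_i=a_{i-1}+2h_i+2\ell r_{i-1}$. Summing the two geometric series gives $a_n\le4h_*+4\ell r_0\le\rho$.

*The shortest window.* We have $\eta_n/r_n=C_1h_{n+1}^s\ge h_*^s$. By Grönwall's inequality,

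$$\Delta_{r_n,a_n}(f,g)\le2r_n\sup_{\mathbb X^{\rho+1}}|f-g| .$$

By the Arzelà–Ascoli theorem, the fields with $\|f\|_{(s)}\le\ell$ split into at most $C$ sets of uniform diameter at most $h_*^s/2$ on $\mathbb X^{\rho+1}$. Hence $\mathcal F$ splits into at most $C$ sets of $\Delta_{r_n,a_n}$-diameter at most $\eta_n$.

*Iteration.* For $i=n,n-1,\dots,1$, apply Lemma 3 to every current set with $(r,h,a')=(r_i,h_i,a_{i-1})$. The step with index $i$ produces sets of $\Delta_{r_{i-1},a_{i-1}}$-diameter at most $\eta_{i-1}$. The final sets have $\Delta_{r_0,0}$-diameter at most $\eta_0$.

Since $h_i\le1$ and $sp\ge d-1$, we have $h_i^{1-d}\le(r_{i-1}/\eta_i)^p$. The logarithm of the number of final sets is therefore at most

$$C+CA\sum_{i=1}^nr_i^{-1}\Big(\frac{r_{i-1}}{\eta_i}\Big)^p\le C+CA\varepsilon^{-p}\sum_{i\ge1}\big(C_1^pQ^{1-p}\big)^i\le CA\varepsilon^{-p}.$$

*Passing to time $T$.* Let $f$ and $g$ be in the same final set, and let $x\in\mathbb X_0$ and $0\le t\le T$. Telescope as in Lemma 3, over steps of length $r_0$ and a last step of length at most $r_0$. Each step starts at a point $F^{ir_0}x\in\mathbb X$, so

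$$|G^tx-F^tx|\le\eta_0\sum_{i\ge0}e^{\ell(t-ir_0)}\le e^{\ell T}\varepsilon .$$

One representative from each nonempty final set gives the net. ∎

### Proof of Theorem 2

For $j\ge1$, let $\mathcal N_j$ be the net of Theorem 1 with radius $\theta_j=e^{\ell T}2^{-j}$. For $g\in\mathcal N_j$, put $E_{j,g}=\{x\in\mathbb X_0:\operatorname{err}_g(x)>\theta_j\}$. These sets do not depend on the sample.

A set of $P$-measure $b$ contains no training initial condition with probability at most $e^{-Nb}$. Take a union bound over $j$ and $g$. Outside an event of probability at most $\delta\sum_{j\ge1}e^{-j}\le\delta$, every $E_{j,g}$ that misses the sample satisfies

$$P(E_{j,g})\le\frac{\log|\mathcal N_j|+j+\log(1/\delta)}N .$$

Let $\hat f$ be consistent, and choose $g\in\mathcal N_j$ with $\Delta(g,\hat f)\le\theta_j$. Then $|\operatorname{err}_g-\operatorname{err}_{\hat f}|\le\theta_j$ on $\mathbb X_0$. Since $\operatorname{err}_{\hat f}$ vanishes on the sample, $E_{j,g}$ misses the sample. Also $\{\operatorname{err}_{\hat f}>2\theta_j\}\subseteq E_{j,g}$. Choosing $j$ with $2^{1-j}\le\varepsilon<2^{2-j}$ proves (8).

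For (9), take $p=\max\{(d-1)/s,\,3/2\}$. We always have $\operatorname{err}_{\hat f}\le2\ell T\le2e^{\ell T}$. By monotonicity, (8) extends to $\varepsilon\le2$ with a larger constant. Integrating the tail gives

$$\int\operatorname{err}_{\hat f}^2\,dP\le Ce^{2\ell T}\Big(\int_0^2\varepsilon\min\Big\{1,\frac AN\varepsilon^{-p}\Big\}d\varepsilon+\frac{\log(1/\delta)}N\Big).$$

Split the remaining integral at $\varepsilon=(A/N)^{1/p}$. It is at most $C\psi(N/A)$ in each of the cases $p>2$, $p=2$ and $p<2$. ∎

### Proof of Theorem 3

Put $\Lambda=\nu\kappa$. Comparing $\hat M$ with $M$ in (5) gives

$$\hat{\mathcal R}_N(\hat M)\le\gamma B^2/N,\qquad\|\hat M\|_{\mathcal H}\le B. \tag{16}$$

Risks are nonnegative, so a gap is at most the larger of the two risks. By (16), it suffices to bound the true risks.

**Part (i).** Let $\Phi_i:\mathcal H\to\mathbb C^L$ be evaluation at $\mathbf x^{(i)}$, and put $S_i=\Phi_i^*\Phi_i$. By Proposition 1, $\|S_i\|\le\Lambda$ and $\operatorname{tr}S_i\le L\Lambda$. Define

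$$\Sigma=\mathbb ES_1,\qquad\hat\Sigma=\frac1N\sum_iS_i,\qquad\theta=\frac{18\Lambda}N\log\frac{8NL}\delta,\qquad W=(\Sigma+\theta I)^{-1/2}.$$

Let $X_i=W(\Sigma-S_i)W$ and $U=\Lambda/\theta$, so that $U\le N/18$. Then $\|X_i\|\le U$ and $\mathbb EX_i^2\preceq U\,W\Sigma W$.

Take $\mathcal V=NU(W\Sigma W+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. Its norm satisfies $NU\le v\le2NU$, and $\operatorname{tr}\mathcal V/v\le LU+1\le NL$. Since $N/2\ge\sqrt v+U/3$, inequality (13) gives

$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>\frac N2\Big)\le4NL\,e^{-N/(18U)}=\frac\delta2 .$$

Here $\mathcal H$ is separable. We apply (13) to compressions onto increasing finite-dimensional subspaces containing the range of $\Pi$, and pass to the limit.

On the complementary event, $\Sigma\preceq2\hat\Sigma+\theta I$. Evaluate this at $\hat M-M$ and use (16):

$$\mathcal R^{\rm tr}(\hat M)\le2\hat{\mathcal R}_N(\hat M)+4\theta B^2\le\mathcal E. \tag{17}$$

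**Part (ii).** Since $\hat f$ is consistent, $\hat{\mathcal R}_N(\hat{\mathbf y})=\hat{\mathcal R}_N(\hat M)$. By (6), (7) and (16),

$$\mathcal R(\hat{\mathbf y})\le2\mathcal R^{\rm tr}(\hat M)+2\nu\beta^2B^2\int\operatorname{err}_{\hat f}^2\,dP. \tag{18}$$

This inequality is deterministic, so both stages may use the same data. Combining (17) with (9) at level $\delta/2$ proves (10).

**The expectation bound.** Add an independent trajectory, and let $\hat M_+$ solve (5) on all $N+1$ trajectories. Subtracting the normal equations gives

$$\hat M-\hat M_+=(N\hat\Sigma+\gamma I)^{-1}\Phi_{N+1}^*\big(\hat M_+(\mathbf x^{(N+1)})-\mathbf y^{(N+1)}\big).$$

At the added trajectory, the residual of $\hat M$ is thus at most $1+\Lambda/\gamma$ times that of $\hat M_+$ in norm. Exchangeability and (16) for $\hat M_+$ give

$$\mathbb E\,\mathcal R^{\rm tr}(\hat M)\le\Big(1+\frac\Lambda\gamma\Big)^2\frac{\gamma B^2}{N+1}.$$

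Set $\gamma=\Lambda$, integrate the tail bound (9), and note that $1/N\le\psi(N/A)$. Then (18) yields (11). ∎

### Proof of Theorem 4

**The outputs.** In each construction, $P$ has finite support, and its trajectories are disjoint and do not intersect themselves. For a unit vector $w$, define

$$\bar w(\mathbf x)=\frac1L\sum_mw^\top x_m,\qquad M_w(\mathbf x)=BD^{-1/2}\,\bar w(\mathbf x)\,\mathbf 1 .$$

The function $x\mapsto w^\top x$ has $\mathcal H_k$-norm at most 1. In (4), take $u_j(x)=B\sqrt D\,w^\top x$ for the eigenvalue $\mu_j=1$, and $u_j=0$ otherwise. This shows that $\|M_w\|_{\mathcal H}\le B$.

Let $q$ equal the constant $BD^{-1/2}\bar w(\mathbf x)$ on each trajectory, and extend it continuously to $\mathbb X$. Then Assumption 2 holds. We also use $L/D\ge\nu/2$, which follows from $\nu=\lceil L/D\rceil$ and $D\le L$.

**Unobserved signs.** Suppose a family of fields is indexed by signs $\sigma_b$, one for each initial condition $x_b$. Suppose that the trajectory from $x_b$ depends only on $\sigma_b$, and that its two possible values of $\bar w$ differ by at least $\vartheta$.

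Draw the signs independently and uniformly. If $x_b$ is not sampled, then $\sigma_b$ is independent of the data. Any forecast at $x_b$ then has conditional expected loss at least $(L/D)B^2\vartheta^2/4$. With $p_b=P(\{x_b\})$, we obtain

$$\mathfrak R\ge\frac{\nu B^2\vartheta^2}8\sum_bp_b(1-p_b)^N. \tag{19}$$

If $P$ is uniform on at least $2N$ points, the sum is at least $1/2$.

For the constructions, fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. For an axis-parallel box $b$, let $\chi_b$ be the tensor product of copies of $\chi$, rescaled to $b$.

**Part (i).** Take $A_0\ge16\cdot10^d$, and put

$$J=\lfloor A/A_0\rfloor,\qquad n=\big\lceil(2N/J)^{1/(d-1)}\big\rceil .$$

Since $J^d\le N$, we have $n\ge J$. Divide $[0,1]^d$ into $Jn^{d-1}\ge2N$ boxes with first side $1/J$ and all other sides $1/n$. Let $P$ be uniform on their centers $x_b$, and define

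$$f_\sigma=\Big(\frac1{8J}+\alpha\sum_b\sigma_b\chi_b\Big)e_1,\qquad\alpha=c'n^{-s}.$$

The bumps have disjoint supports, and their derivatives of order $j$ are $\mathcal O(n^j)$. For small $c'=c'(d,s)$, it follows that

$$\|f_\sigma\|_{(s)}\le1,\qquad\frac1{16J}\le|f_\sigma|\le\frac3{16J}.$$

Trajectories from $\mathbb X_0$ stay in $\mathbb X$ up to time 1, and the integral in (2) is at most $16J\cdot10^d\le A$. Thus $f_\sigma\in\mathcal F$.

The trajectory from $x_b$ moves less than $1/(4J)$, so it stays where $\chi_b=1$. Hence

$$F^tx_b=x_b+t\Big(\frac1{8J}+\alpha\sigma_b\Big)e_1 .$$

The times $t_m$ average to $1/2$. So (19) applies with $w=e_1$ and $\vartheta=\alpha$, and gives $\mathfrak R\ge c\nu B^2(A/N)^{2s/(d-1)}$.

For the term $1/N$, use the same fields with $J=1$ and $n=2$. Put mass $1/(2N)$ on one center and the remaining mass on another. The sum in (19) is then at least $1/(4N)$.

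**Part (ii).** Write $x=(x_1,x_2,x'')$, and put $n=\lceil(2N)^{1/(d-2)}\rceil$. Divide $[0,1]^{d-2}$ into cubes $b$ of side $1/n$ with centers $x_b''$. Define

$$f_\sigma(x)=\Big(-\sin x_1,\ \ \sin x_2+\alpha\sum_b\sigma_b\chi_b(x''),\ \ 0\Big),\qquad\alpha=\tfrac12n^{-s}.$$

These fields satisfy $\|f_\sigma\|_{(s)}\le\ell_0$ for a suitable $\ell_0$. They leave $\mathbb X$ forward invariant, because $\sin4<-1/2$. Moreover,

$$|f_\sigma|^{-1}\le|\sin x_1|^{-1/2}\,|\sin x_2+u(x'')|^{-1/2}\qquad\text{with }|u|\le\tfrac12 .$$

The zeros of both factors are uniformly simple. The integral in (2) is therefore bounded by a constant, and we take $A_0$ at least this large.

Let $P$ be uniform on the points $(1,0,x_b'')$. Their trajectories are disjoint, and $x_1$ strictly decreases along each of them.

If $\sigma_b=1$, then $x_2$ increases, and $\dot x_2\ge x_2/2+\alpha$ while $x_2\le1$. Thus $x_2(t)\ge1$ for $t\ge2\log(1+n^s)$. For $T\ge C\log(2N)$, this includes all $t_m\ge T/2$, which are at least half of the sampling times. With $w=e_2$ we get $\bar w\ge1/2$. By symmetry, $\bar w\le-1/2$ if $\sigma_b=-1$. Now (19) with $\vartheta=1$ proves the claim.

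**Part (iii).** Put $n=\lceil(2N)^{1/d}\rceil$, and let $P$ be uniform on the grid $\{0,1/n,\dots,(n-1)/n\}^d$. The functions

$$\varphi_\xi(x)=\cos(2\pi\xi^\top x)+\sin(2\pi\xi^\top x),\qquad\xi\in\{0,\dots,n-1\}^d,$$

form an orthonormal basis of $L^2(P)$.

Since $d\ge3$, for each $\xi$ we can choose a unit vector $w\perp\xi$ that is parallel to no difference of two distinct grid points. Define

$$f_{\xi,\pm}=(1\pm\alpha\varphi_\xi)\,w,\qquad\alpha=c'n^{-s},$$

with $c'=c'(d,s)$ so small that $\|\alpha\varphi_\xi\|_{(s)}\le1/2$. The speed lies in $[1/2,3/2]$, so $f_{\xi,\pm}\in\mathcal F$ once $\ell_0\ge2$.

The function $\varphi_\xi$ is constant in the direction $w$. The trajectories are therefore the disjoint segments $x+t(1\pm\alpha\varphi_\xi(x))w$. As a function of the initial condition, every output coordinate equals

$$BD^{-1/2}\Big(w^\top x+\frac12\pm\frac\alpha2\varphi_\xi(x)\Big).$$

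Condition on the training initial conditions, whose law is the same in all these instances. They determine the space $\mathcal S=\operatorname{span}\{k(\cdot,x_0^{(i)})\}\subseteq L^2(P)$, which has dimension at most $N$. By the parallelogram identity, the forecast risk averaged over the sign is at least

$$\frac LD\cdot\frac{B^2\alpha^2}4\,\operatorname{dist}(\varphi_\xi,\mathcal S)^2 .$$

Finally,

$$\sum_\xi\operatorname{dist}(\varphi_\xi,\mathcal S)^2=n^d-\dim\mathcal S\ge n^d/2 .$$

Averaging over $\xi$ and over the sample gives $\mathfrak R\ge\nu B^2\alpha^2/16\ge c\,\nu B^2N^{-2s/d}$. ∎
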